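\documentclass[
 reprint,
 amsmath,amssymb,
 aps,pra,
]{revtex4-2}

\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Gradient Blindness in IQP Born Machines Is Decided at the Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An instantaneous quantum polynomial (IQP) Born machine can be built gate by gate, with the loss gradient choosing the next gate.
W\"olckert et al.\ recently determined which gates such a search can detect.
They are the gates whose generator is a sum of an odd number of linearly independent generators of the current circuit.
The known proof expands the expectation values over the linear relations among the generators, transforms this expansion into a formula for the gradient and isolates one term by a special choice of angles.
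Here we prove the full criterion without any of these steps.
When all angles are zero, each mixed derivative of the gradient is a multiple of the overlap of two computational basis states.
The gradient vanishes identically exactly when all these derivatives do, which gives both directions at once.
We also recover the results on trapped and untrapped circuits, and find that in an untrapped circuit one added gate reveals all blind candidates in the span.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A Born machine is a generative model whose samples are the measurement outcomes of a parameterized quantum circuit \cite{liu2018}.
Instantaneous quantum polynomial (IQP) circuits \cite{shepherd2009} are attractive for this purpose, since their angles can be optimized without a quantum computer \cite{recio2025}.

The gates of such a circuit need not be fixed in advance.
An adaptive algorithm appends a candidate gate at angle zero, evaluates the derivative of the loss in this angle and keeps the best candidates \cite{grimsley2019}.
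W\"olckert et al.~\cite{woelckert2026} observed that for IQP circuits this derivative can be zero for all data and all angles.
They call such a candidate blind, and their main theorem characterizes the remaining, visible candidates by linear algebra over $\F$.
Their proof first computes the gradient at arbitrary angles as a signed sum over subsets of generators.

In this work, we prove the same theorem without computing the gradient.
To decide whether a trigonometric polynomial is zero, it is enough to know its derivatives at one point.
We take the point where the circuit is the identity.
There each derivative consists of a single term, and the condition for this term to be nonzero is the criterion itself.

Section~\ref{sec:prelims} fixes the notation, and Sec.~\ref{sec:related} describes the earlier proof and the origin of our tools.
Section~\ref{sec:theory} states the results, and Sec.~\ref{sec:conclusion} concludes.
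Appendices~\ref{app:derivation} and~\ref{app:proof-visibility} contain the entire proof of the main theorem and rely on no cited result.

\section{Preliminaries}\label{sec:prelims}

We keep the notation of Ref.~\cite{woelckert2026}.
Spans, linear independence and the product $a\cdot g\in\{0,1\}$ are taken over $\F$, and $\bigoplus D$ is the sum of the elements of a set $D$.
The Pauli strings $X^g=\bigotimes_jX^{g_j}$ and $Z^a=\bigotimes_jZ^{a_j}$ with $a,g\in\F^n$ satisfy
\begin{equation}\label{eq:pauli}
    X^vX^g=X^{v\oplus g},\qquad X^gZ^a=(-1)^{a\cdot g}Z^aX^g.
\end{equation}

The gates already in the circuit are labeled by the active set $\Gs\subseteq\F^n\setminus\{0\}$, and a candidate is a nonzero vector $s\notin\Gs$.
With the candidate appended, the circuit is
\begin{equation}\label{eq:circuit}
    U_\theta=\prod_{g\in\Gs\cup\{s\}}\exp(\ii\theta_gX^g).
\end{equation}
We write $\langle O\rangle_\theta=\langle0|U_\theta^\dagger OU_\theta|0\rangle$, where $|0\rangle$ is the all-zero state, and we abbreviate $\partial/\partial\theta_g$ by $\partial_g$.

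The Fourier coefficient of the output distribution at the frequency $a\in\F^n$ is $C^a_\theta=\langle Z^a\rangle_\theta$.
For any differentiable loss on distributions, the score of $s$ is thus a linear combination of the candidate gradients
\begin{equation}\label{eq:f}
    f^a_s=\left.\partial_sC^a_\theta\right|_{\theta_s=0},
\end{equation}
which are functions of the active angles.
The active generators that anticommute with $Z^a$ form the set
\begin{equation}\label{eq:Sa}
    S^a=\{g\in\Gs\mid a\cdot g=1\}.
\end{equation}

\section{Related work}\label{sec:related}

The visibility criterion is Theorem~1 of W\"olckert et al.~\cite{woelckert2026}, and theirs is the only earlier proof that we know.
It starts from the representation of $C^a_\theta$ as an average of cosines \cite{nest2009,recio2025} and from its expansion over the subsets of $S^a$ with sum zero, due to Shen et al.~\cite{shen2026}.
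It differentiates this expansion for the enlarged circuit and reindexes the remaining terms by the subsets with sum $s$.
A nonzero gradient requires such a subset.
For the converse, angles in $\{0,\pi/4\}$ are chosen so that only one term is left.
We replace this whole chain.
The linear algebra that links the two algebraic forms of the criterion is essentially that of Ref.~\cite{woelckert2026}.

Our tools have appeared in other settings.
Bowles et al.~\cite[Eq.~(16)]{bowles2023} express every higher derivative of a circuit with commuting generators as one expectation value, in order to measure derivatives in parallel.
Equation~\eqref{eq:rule} below is the Pauli case of their computation, and we rederive it.
Mitarai et al.~\cite{mitarai2020} expand variational circuits to second order around zero angles, and Lerch et al.~\cite{lerch2026} study the curvature of IQP losses at that point.
Testing the influence of an input on an output by iterated derivatives is a classical idea of nonlinear control theory \cite{isidori1995}.

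The role of $S^a$ and the connection with affine matroids were found by Shepherd~\cite{shepherd2010}.
Nemkov et al.~\cite{nemkov2023} use membership in a span over $\F$ as a necessary condition for a nonzero expectation value in general circuits of Pauli rotations.
What we add is the observation that the derivatives at the identity already give the exact criterion for visibility.

\section{Visibility of candidate gates}\label{sec:theory}

\subsection{Derivatives at the identity}\label{sec:derivatives}

Differentiating in $\theta_g$ either annihilates the expectation value of $Z^aX^v$ or shifts $v$ by $g$,
\begin{equation}\label{eq:rule}
    \partial_g\langle Z^aX^v\rangle_\theta=2\ii\,(a\cdot g)\,\langle Z^aX^{v\oplus g}\rangle_\theta.
\end{equation}
At $\theta=0$, only $v=0$ has a nonzero expectation value.
For any $k\geq0$ and $g_1,\dots,g_k\in\Gs$, with repetitions allowed, it follows that (Appendix~\ref{app:derivation})
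\begin{equation}\label{eq:taylor}
\begin{gathered}
    \partial_{g_1}\cdots\partial_{g_k}f^a_s(0)\neq0\quad\text{if and only if}\\
    a\cdot s=1,\quad g_1,\dots,g_k\in S^a,\quad g_1\oplus\dots\oplus g_k=s.
\end{gathered}
\end{equation}

\subsection{Visibility}\label{sec:visibility}

\begin{definition}[Blindness \cite{woelckert2026}]\label{def:blind}
    We call $s$ visible for $\Gs$ if at least one of the functions $f^a_s$ is not identically zero, and blind if all of them are.
    The visible candidates form the set $V(\Gs)$.
\end{definition}

\begin{theorem}[Visibility \cite{woelckert2026}]\label{thm:visibility}
    For every active set $\Gs$ and every candidate $s$, these three conditions are equivalent.
    \begin{enumerate}
        \item $s\in V(\Gs)$.
        \item Some $a\in\F^n$ satisfies $a\cdot s=1$ and $s\in\spn S^a$.
        \item $s=\bigoplus D$ for a linearly independent $D\subseteq\Gs$ with $|D|$ odd.
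    \end{enumerate}
\end{theorem}

Appendix~\ref{app:proof-visibility} gives the proof.
By Eq.~\eqref{eq:taylor}, the second condition says precisely that some $f^a_s$ has a nonzero Taylor coefficient.
No cancellation has to be excluded, because no sum is ever formed.

Equation~\eqref{eq:taylor} also describes the gradient at small angles.
If $a$ satisfies the second condition, the lowest degree in the Taylor series of $f^a_s$ is the least number of elements of $S^a$ that sum to $s$.
For instance, take the three unit vectors of $\F^3$ as $\Gs$ and let $s=a=111$.
The first nonzero derivative is then the mixed one in all three active angles.

\subsection{Affinity}\label{sec:affinity}

Reference~\cite{woelckert2026} draws two consequences from the criterion.
Neither is needed for Theorem~\ref{thm:visibility}.
We include them so that all three theorems of that work are obtained without the expansion.

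\begin{definition}[Affine active set \cite{shepherd2010,woelckert2026}]\label{def:affine}
    The set $\Gs$ is affine if $S^{a_0}=\Gs$ for some frequency $a_0$.
\end{definition}

\begin{theorem}[Trapped \cite{woelckert2026}]\label{thm:stuck}
    If $S^{a_0}=\Gs$, then
    \begin{equation}\label{eq:visible-set}
        V(\Gs)=\{s\in\spn\Gs\mid a_0\cdot s=1\}\setminus\Gs.
    \end{equation}
    Adding any $s\in V(\Gs)$ preserves both the span and the affinity for $a_0$, and $V(\Gs\cup\{s\})=V(\Gs)\setminus\{s\}$.
\end{theorem}

Appendix~\ref{app:proof-stuck} recalls the short deduction of Ref.~\cite{woelckert2026}.
As an example, a search that starts from all one-qubit gates and adds only visible candidates is confined to gates on an odd number of qubits.

\begin{theorem}[Escape with one gate]\label{thm:escape}
    Suppose that $\Gs$ is not affine.
    Let $B\subseteq\Gs$ be any basis of $\spn\Gs$ and put $t=\bigoplus B$.
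    Then $t\in\Gs\cup V(\Gs)$, and every candidate in $\spn\Gs$ is visible for $\Gs$ or for $\Gs\cup\{t\}$.
\end{theorem}

Appendix~\ref{app:proof-escape} gives the proof.
The statement contains Theorem~3 of Ref.~\cite{woelckert2026}, where the added gate may depend on the blind candidate.
Our gate serves all candidates, but it may act on many qubits and so lie outside the pool that a practical search uses.

\section{Conclusion}\label{sec:conclusion}

Blindness is a statement about all angles of a circuit, yet it can be decided where all angles are zero.
Each differentiation multiplies the observable by one generator, and the result survives at the identity only if the generators sum to zero.
This proves the criterion of W\"olckert et al.~\cite{woelckert2026} for all active sets and all candidates.
The cosine representation, the sum over relations, its reindexing and the special angles are replaced by one commutator and the Taylor series of a trigonometric polynomial.
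Like the original theorem, the result concerns exact derivatives and gives no lower bound on the score of a visible gate for a given dataset.

\appendix

\section{Derivation of the derivatives at the identity}\label{app:derivation}

The gates commute, so $\partial_gU_\theta=\ii X^gU_\theta$ for all $g\in\Gs\cup\{s\}$, and therefore $\partial_g\langle O\rangle_\theta=\ii\langle OX^g-X^gO\rangle_\theta$.
For $O=Z^aX^v$, Eq.~\eqref{eq:pauli} turns the commutator into $2(a\cdot g)Z^aX^{v\oplus g}$, which is Eq.~\eqref{eq:rule}.
Apply this rule $k+1$ times to $C^a_\theta=\langle Z^a\rangle_\theta$ and set $\theta=0$.
Since $\langle0|Z^aX^v|0\rangle=\langle0|v\rangle$, we get
\begin{equation*}
\begin{split}
    \partial_{g_1}\cdots\partial_{g_k}f^a_s(0)={}&(2\ii)^{k+1}(a\cdot s)(a\cdot g_1)\cdots(a\cdot g_k)\\
    &\times\langle0|s\oplus g_1\oplus\dots\oplus g_k\rangle.
\end{split}
\end{equation*}
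This product is nonzero exactly under the conditions in Eq.~\eqref{eq:taylor}.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:visibility}}\label{app:proof-visibility}

\begin{proof}
    $(1)\Leftrightarrow(2)$.
    Each $f^a_s$ is a polynomial in the sines and cosines of the active angles, so it equals its Taylor series at $0$.
    It is thus a nonzero function exactly when one of its derivatives at $0$ is nonzero.
    By Eq.~\eqref{eq:taylor}, this happens exactly when $a\cdot s=1$ and $s\in\spn S^a$.

    $(2)\Rightarrow(3)$.
    Choose a basis of $\spn S^a$ inside $S^a$, and let $D$ be its subset with sum $s$.
    Then $D$ is independent, and $|D|\equiv a\cdot s=1\pmod 2$.

    $(3)\Rightarrow(2)$.
    By independence, the equations $a\cdot d=1$ for $d\in D$ have a common solution $a$.
    Then $D\subseteq S^a$, so $s\in\spn S^a$ and $a\cdot s\equiv|D|\equiv1\pmod 2$.
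\end{proof}

\subsection{Proof of Theorem~\ref{thm:stuck}}\label{app:proof-stuck}

\begin{proof}
    A sum of an odd number of active generators has product one with $a_0$, so condition~(3) gives the inclusion $\subseteq$ in Eq.~\eqref{eq:visible-set}.
    Condition~(2) with $a=a_0$ gives the reverse inclusion.
    A visible $s$ thus lies in $\spn\Gs$ and has $a_0\cdot s=1$.
    Equation~\eqref{eq:visible-set} therefore applies to $\Gs\cup\{s\}$ with the same span and the same $a_0$, which yields the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:escape}}\label{app:proof-escape}

\begin{proof}
    For a basis $A\subseteq\Gs$ of $\spn\Gs$ and $v\in\spn\Gs$, let $v_A$ be the subset of $A$ with sum $v$.
    We use an exchange step modeled on Example~2 of Ref.~\cite{woelckert2026}.
    Suppose that $s_A$ and $h_A$ have even size and share an element $b$.
    Then $D=\{h\}\cup(s_A\mathbin{\triangle}h_A)$ has odd size and sum $s$.
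    It is independent, since among its elements only $h$ has a component along $b$, and the others belong to $A$.
    By Theorem~\ref{thm:visibility}, the candidate $s$ is visible once $h$ is active.

    Some frequency has product one with all of $B$.
    As $\Gs$ is not affine, it has product zero with some $g\in\Gs$, so $g_B$ has even size.
    Replacing one element of $g_B$ by $g$ turns $B$ into a basis $B'\subseteq\Gs$.
    With $R=B\setminus g_B$, the sets
    \begin{equation*}
        t_B=g_B\cup R,\qquad t_{B'}=\{g\}\cup R
    \end{equation*}
    have sizes of opposite parity.
    The odd one shows that $t\in\Gs\cup V(\Gs)$.

    Now let $s\in\spn\Gs$ be a blind candidate for $\Gs$, so that $s\neq t$.
    The set $s_B$ has even size by Theorem~\ref{thm:visibility}, and it avoids $g_B$ by the exchange step.
    Hence $\emptyset\neq s_B=s_{B'}\subseteq R$.
    Choose $A\in\{B,B'\}$ with $|t_A|$ even.
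    Since $s_A\subseteq t_A$, the exchange step with $h=t$ shows that $s$ is visible for $\Gs\cup\{t\}$.
\end{proof}

\end{document}
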